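\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{{\cal S}}
\newcommand{\cW}{{\cal W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle_{\cS}}

\title{Does the density of classifiers determine how over-parameterized neural networks generalize?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the true error of almost all zero training error solutions of wide ReLU networks of any fixed depth. We compare it with the error predicted by the density of classifiers (DOC), the distribution of the true error over weight space. Let two classes meet along a smooth boundary in dimension $d\geq 6$. With $n$ training data, all but a vanishing fraction of the solutions have an error of exact order $n^{-(d+2)/(3d)}$, at every width above a constant times $n$. The DOC predicts this order, but the agreement is fragile. If about $k$ training labels are flipped, the error of almost all solutions of a polynomially wide network is \emph{multiplied} by $k^{(d-1)/(3d)}$, while the prediction only gains an additive term of order $k/n$. From this law we construct a noise-free problem for which, at infinitely many $n$, the DOC predicts an error below $n^{-1/3}$ and almost all solutions have an error above $n^{-1/9-1/d}$. In particular, the correlation condition of Martinetz and Martinetz can fail for wide ReLU networks with noise-free labels.
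\end{abstract}

\section{Introduction}

Large neural networks can fit random labels, and yet they generalize when the labels are meaningful \cite{zhang}. One explanation does not refer to the training algorithm at all: among the weights that fit the training data, those that generalize badly may occupy very little volume. Experiments with randomly guessed weights support this view \cite{valle,chiang}.

Let a classifier $h_w$ with weights $w$ assign labels $\pm1$ to inputs $x$. Its true error $E(w)$ is the probability that $h_w(x)\neq y$ for $(x,y)$ drawn from $P(x,y)$. Given a training set $\cS$ of $n$ independent samples, we call $w$ a \emph{solution} if it classifies all of $\cS$ correctly. A fixed $w$ is a solution with probability $(1-E(w))^n$. Martinetz and Martinetz \cite{mm} therefore proposed to read off the error of a typical solution from the distribution $D(E)$ of the true error over weight space, which they call the density of classifiers (DOC). The predicted mean error is
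\begin{equation}\label{eq:doc}
E_n^{\rm DOC}=\frac{\int_0^1E\,(1-E)^nD(E)\,dE}{\int_0^1(1-E)^nD(E)\,dE}.
\end{equation}
The number of parameters does not appear in this formula, and it matched their experiments closely. Its derivation assumes that the fraction of bad solutions and the volume of all solutions are not negatively correlated. When this holds was left open. The shape of the DOC at small errors was not known either. In \cite{mlm} it is modelled by a power law, which gives learning curves of order $1/n$.

Formula \eqref{eq:doc} is the annealed approximation of statistical physics \cite{schwartz}, where it has long been understood that it can fail, especially for rules that the classifier cannot realize \cite{sst}. Precise rigorous results on typical solutions mainly concern linear classifiers \cite{theisen,chen}. For neural networks, upper bounds are known for quantized weights \cite{buzaglo}, for binary weights with label noise \cite{harel}, and for deep ReLU networks with continuous weights \cite{madhow}. These bounds grow with the width and are vacuous once the width reaches $n$. To our knowledge, no matching upper and lower bounds have been published for the learning curve of typical solutions of over-parameterized ReLU networks.

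In this paper we prove such bounds, without any correlation assumption, for classes with a smooth boundary and a given rate of flipped labels. We also determine the tail of the DOC. Within this family of problems we can then say exactly when \eqref{eq:doc} has the right order: if and only if the expected \emph{number} of flipped training labels stays bounded. A vanishing \emph{fraction} of flipped labels is not enough.

\section{Preliminaries, Notations and Definitions}

The inputs lie in $X=[-1,1]^d$ with $d\geq6$ and have a density that is bounded above and below by positive constants. The label of $x$ is $y_0(x)\in\{\pm1\}$, flipped independently with probability $\eta$. The function $y_0$ is measurable and takes both values with positive probability. The problem is \emph{noise-free} if $\eta=0$. It is \emph{smooth} if $y_0=\operatorname{sign}t$ for some $t\in C^\infty(\R^d)$ whose gradient is non-zero at all zeros of $t$ in $X$. Halfspaces and balls are examples. There is no gap between the classes.

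The network has $L\geq1$ hidden layers of width $m$:
\begin{equation*}
\Phi_0(x)=\tilde x=(x,1),\qquad \Phi_j(x)=m^{-1/2}\sigma\big(W_j\Phi_{j-1}(x)\big),\qquad f_w(x)=\langle a,\Phi_L(x)\rangle .
\end{equation*}
Here $\sigma(u)=\sqrt{2/(1+\alpha^2)}\,\max(u,\alpha u)$ is a ReLU with leakiness $0\leq\alpha<1$. We set $h_w(x)=1$ if $f_w(x)>0$ and $h_w(x)=-1$ otherwise. The volume $|U|$ of a set $U$ of weights $w=(W_1,\dots,W_L,a)$ is its standard Gaussian measure. Since $h_w$ does not change when $w$ is multiplied by a positive number, this is equivalent to the uniform measure on the unit sphere used in \cite{mm}. We write
\begin{eqnarray*}
\cW(\cS),\ \omega(\cS)&:&\hbox{the set of solutions and its volume,}\\
\omega_\varepsilon(\cS)&:&\hbox{the volume of the solutions with $E(w)\geq\varepsilon$,}\\
\phi_\varepsilon(\cS)=\omega_\varepsilon(\cS)/\omega(\cS)&:&\hbox{the fraction of bad solutions,}\\
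E_{\cS},\ E_n=\av{E_{\cS}}&:&\hbox{the mean of $E(w)$ over $\cW(\cS)$, and its mean over $\cS$.}
\end{eqnarray*}
If $\omega(\cS)=0$, we set $\phi_\varepsilon(\cS)=E_{\cS}=1$. Unlike in \cite{mm}, the threshold $\varepsilon$ is measured from zero and not from the minimal true error.

The positive constants $c,C$ may change from line to line. They may depend on $d$, $L$, $\alpha$, the input density, $y_0$, and a confidence level $\delta$ where one occurs. They never depend on $n$, $m$, $\eta$ or $\varepsilon$. We write $A\asymp B$ for $cB\leq A\leq CB$.

\subsection{Density of Classifiers (DOC)}

The DOC $D(E)\,dE$ is the law of $E(w)$ for random $w$. The fraction of good classifiers is $g_\varepsilon=|\{w:E(w)\leq\varepsilon\}|$. By Fubini's theorem, $\av{\omega_\varepsilon(\cS)}=\int_\varepsilon^1(1-E)^nD(E)\,dE$. Since $\phi_\varepsilon\omega=\omega_\varepsilon$, the variables $\phi_\varepsilon(\cS)$ and $\omega(\cS)$ have non-negative covariance exactly if
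\begin{equation}\label{eq:corr}
\av{\phi_\varepsilon(\cS)}\leq\frac{\int_\varepsilon^1(1-E)^nD(E)\,dE}{\int_0^1(1-E)^nD(E)\,dE}.
\end{equation}
This is the correlation condition of \cite[Corollary 2]{mm}.

\section{Results}

All proofs are in the Appendix. The first theorem gives the tail of the DOC.

\begin{theorem}\label{thm:doc}
Let $\eta=0$ and $p=2(d-1)/(d+2)$, and let $\varepsilon$ be sufficiently small.
\begin{itemize}
\item[(a)] For every $y_0$ and every width $m\geq\varepsilon^{-2}$, we have $g_\varepsilon\leq\exp(-c\,\varepsilon^{-p})$.
\item[(b)] For every smooth problem and every width $m\geq\varepsilon^{-3}$, we have $g_\varepsilon\geq\exp(-C\varepsilon^{-p})$.
\end{itemize}
\end{theorem}

For smooth problems, then, the order of $\log(1/g_\varepsilon)$ does not depend on the width, in line with the observations in \cite{mm}. By (a), no labelling has a better exponent. In particular, in this setting the DOC of wide networks cannot follow a width-independent power law at $E=0$.

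The second theorem gives the error of almost all solutions for a given training set.

\begin{theorem}\label{thm:clean}
Let the problem be smooth and noise-free, and let
\begin{equation*}
\gamma=n^{-\frac{d+2}{3d}}.
\end{equation*}
There is an absolute constant $C_0$ with the following property. For each $\delta>0$, all sufficiently large $n$ and every width $m\geq C_0n$, with probability at least $1-\delta$ over $\cS$,
\begin{equation}\label{eq:main}
\phi_\varepsilon(\cS)\leq e^{-n(\varepsilon-C\gamma)}\quad\hbox{for all }\varepsilon,
\qquad\hbox{and}\qquad
\phi_{c\gamma}(\cS)\geq1-e^{-n\gamma}.
\end{equation}
\end{theorem}

The first inequality says that bad solutions are exponentially rare, however wide the network is. The second says that very good solutions are rare as well. All but a fraction $2e^{-n\gamma}$ of the solutions have an error between $c\gamma$ and $(C+1)\gamma$.

The third and main theorem shows how this learning curve changes when some labels are flipped.

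\begin{theorem}\label{thm:flip}
Let the problem be smooth, let $0\leq\eta\leq n^{-18/(d+14)}$, and let $k=\max(1,n\eta)$. For each $\delta>0$, all sufficiently large $n$ and every width $m\geq n^4$, the inequalities \eqref{eq:main} hold with probability at least $1-\delta$, with
\begin{equation}\label{eq:gamma}
\gamma=n^{-\frac{d+2}{3d}}\;k^{\frac{d-1}{3d}}.
\end{equation}
\end{theorem}

In high dimension, $k$ wrong labels multiply the error by about $k^{1/3}$, no matter how many correct labels accompany them. In the range of the theorem we have $\eta/\gamma\to0$. The additional errors are therefore not the unavoidable ones on flipped test labels.

\subsection{Mean true error}

We can now compare the mean true error with its prediction.

\begin{corollary}\label{cor:mean}
Under the assumptions of Theorem \ref{thm:flip},
\begin{equation*}
E_n\asymp n^{-\frac{d+2}{3d}}\,k^{\frac{d-1}{3d}},
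\qquad
E_n^{\rm DOC}\asymp n^{-\frac{d+2}{3d}}+\eta .
\end{equation*}
Hence, as $n\to\infty$, the ratio $E_n/E_n^{\rm DOC}$ stays bounded if and only if $n\eta$ stays bounded.
\end{corollary}

The failure does not require random labels. Small, scattered exceptions to a smooth rule have the same effect.

\begin{corollary}\label{cor:free}
Let $d\geq40$. There are a single noise-free problem and infinitely many $n$ such that, for width $m=n^4$,
\begin{equation*}
E_n^{\rm DOC}\leq n^{-1/3},
\end{equation*}
while with probability at least $0.9$ all but a fraction $e^{-\sqrt n}$ of the solutions have an error of at least
\begin{equation*}
\varepsilon=n^{-1/9-1/d}.
\end{equation*}
For this $\varepsilon$, the variables $\phi_\varepsilon(\cS)$ and $\omega(\cS)$ correlate negatively, so \eqref{eq:corr} is false.
\end{corollary}

\subsection{Discussion of results}

The exponents can be understood by the following informal balance. Call the negative logarithm of a volume its cost. On a cube of side $\ell$, a random network deviates from an affine function by about $\ell^{3/2}$. Holding its output within $\ell^{3/2}$ of zero along the class boundary costs $\ell^{-(d-1)}$, one unit per cube. If the output has slope $\lambda$ across the boundary, the error is $\gamma=\ell^{3/2}/\lambda$, and fitting the training points in this uncertain band costs $n\gamma$.

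Without flipped labels, the slope costs only $\lambda^2$, because one smooth function provides it everywhere. With $k$ flipped labels, the output must change sign in most cubes whose side is a large multiple of $k^{-1/d}$. The slope then has to be built separately in each such cube along the boundary, and its cost rises to $k\lambda^2$. The balance
\begin{equation*}
k\lambda^2=\ell^{-(d-1)}=n\ell^{3/2}/\lambda
\end{equation*}
gives \eqref{eq:gamma}.

This also suggests why the DOC misses the effect. With probability about $e^{-k}$ the training set contains no flipped label. Its solutions are then better and occupy a vastly larger volume. Formula \eqref{eq:doc} weights each training set by its volume, so such untypical training sets can outweigh the typical ones.

The noise-free exponent has a precedent. For kernel support vector machines, Paccolat, Spigler and Wyart \cite{psw} obtained the exponent $(d-1+\xi)/(3d-3+\xi)$ by a scaling argument on a similar band, for kernels with a singularity of order $0<\xi<2$. Formally setting $\xi=3$ gives the exponent of Theorem \ref{thm:clean}.

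Our proofs build on several known methods. Bounding the error through the solution volume is the PAC-Bayesian argument \cite{mcallester}. Estimating Gaussian volumes by a shift and a small-ball probability, and deriving lower bounds from small prior mass, are standard in Bayesian nonparametrics \cite{vdv,castillo}. The flattening of a function by scattered zeros is related to the sampling inequalities of \cite{nww}. Further sources are named in the Appendix.

\section{Discussion}

For smooth noise-free problems, the rarity of bad solutions is enough to make wide ReLU networks generalize. It gives a power law with an exponent above $1/3$ that depends on neither width nor depth, and the DOC predicts this exponent. In general, however, the DOC prediction is not even an upper bound on the error of typical solutions. The DOC records how much volume has few errors. It does not record how much volume is lost when the last few training errors must be removed, and this loss can dominate.

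Our results have limits. They are asymptotic in $n$ at fixed dimension and depth, and we have not tracked how the constants depend on these. They therefore do not conflict with the experiments of \cite{mm} at small $n$. We have not tried to optimize the width $n^4$ or the range of $\eta$ in Theorem \ref{thm:flip}. For smooth noise-free problems we determine errors only up to constant factors, which does not decide the sign of the correlation there. Finally, we describe the set of solutions and not the particular solution found by gradient descent. This suggests an experimental test: if training to zero error behaves like random sampling, then its test error should grow roughly like the cube root of the number of flipped labels.

\newpage
\appendix
\section{Appendix}

We write $f=f_w$, and $\Ex$ for means over the weights. Given the hidden weights $W_1,\dots,W_L$, the output $f$ is a centered Gaussian process with covariance $\hat K(x,x')=\langle\Phi_L(x),\Phi_L(x')\rangle$. A kernel and its Gram matrix on the points under discussion have the same symbol. We use four standard inequalities.

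\begin{itemize}
\item[(I1)] For centered jointly Gaussian $Y_i$, \v{S}id\'ak's inequality \cite{lishao} and an elementary one-dimensional bound give
\[
\Pr\{|Y_i|\leq\tau_i\hbox{ for all }i\}\geq\prod_i\Pr\{|Y_i|\leq\tau_i\}\geq\prod_i\big(1+\operatorname{Var}(Y_i)/\tau_i^2\big)^{-C}.
\]
\item[(I2)] For a standard Gaussian vector $a$ and a symmetric set $U$, $\Pr\{a\in a_0+U\}\geq e^{-|a_0|^2/2}\Pr\{a\in U\}$ \cite{lishao}.
\item[(I3)] For $Y\sim N(0,\Sigma)$, $\Pr\{|Y|^2>2\operatorname{tr}\Sigma+3u\|\Sigma\|\}\leq e^{-u}$ \cite{lm}.
\item[(I4)] The average of $m'$ i.i.d.\ positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $R$ is $\succeq I/2$, except with probability $ne^{-m'/(8R)}$ \cite{tropp}.
\end{itemize}

\subsection*{Properties of wide networks}

For $v$ in the unit sphere $S^d$ let $\sigma_v(x)=\sigma(\langle v,\tilde x\rangle)$. Let $K(x,x')=\int\sigma_v(x)\sigma_v(x')\,dv$, where $dv$ is the uniform probability measure. The associated norm $\|u\|_K$ is the least $\|b\|_{L^2(dv)}$ with $u=\int b(v)\sigma_v\,dv$ on $X$. Fix a smooth bump $0\leq\psi\leq1$ with $\psi(0)=1$ and support in the open unit ball.

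\begin{lemma}\label{lem:K}
\begin{itemize}
\item[(a)] $\|u\|_K\leq C\|u\|_{H^s(\R^d)}$ for the Sobolev norm of order $s=(d+3)/2$.
\item[(b)] If the open balls $B(x_i,r_i)$ are disjoint, $r_i\leq1$, and $\psi_i=\psi((\cdot-x_i)/r_i)$, then $\|\sum_ic_i\psi_i\|_K^2\leq C\sum_ic_i^2r_i^{-3}$.
\item[(c)] For each $v$ and $\rho\leq1$ there is a function $\sigma_{v,\rho}$ with $\|\sigma_{v,\rho}\|_K^2\leq C\rho^{-d}$ and $|\sigma_v-\sigma_{v,\rho}|\leq C\rho$ on $X$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On spherical harmonics of even degree $j$, the map $b\mapsto\int b(v)\sigma(\langle v,\cdot\rangle)\,dv$ acts by a factor of absolute value $\asymp(1+j)^{-s}$. This is shown for the ReLU in \cite[Appendix D]{bach}, and the even part of $\sigma$ is a non-zero multiple of that of the ReLU. So every even function in $H^s(S^d)$ has a preimage of comparable $L^2$ norm. Multiply $u$ by a fixed cutoff that equals one on $X$, transfer $u(x)/|\tilde x|$ to the point $\tilde x/|\tilde x|$ of the open upper hemisphere, and extend evenly. This operation is bounded in $H^s$, and (a) follows by homogeneity.

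(b) For integers $j\geq0$, the squared $H^j$ norm is at most $C\sum c_i^2r_i^{d-2j}$. Interpolation of weighted $\ell^2$ spaces extends this to $j=s$, where $d-2s=-3$.

(c) Average $\sigma_{v'}$ over the cap of radius $\rho$ around $v$.
\end{proof}

Let $m'=\lceil m/2\rceil$, and let $v_1,\dots,v_{m'}$ be the directions of the $m'$ longest rows of $W_1$. They are i.i.d.\ uniform on $S^d$. Put $\tilde K(x,x')=\frac1{m'}\sum_j\sigma_{v_j}(x)\sigma_{v_j}(x')$.

\begin{lemma}\label{lem:width}
\begin{itemize}
\item[(a)] The Lipschitz constant of each $\Phi_j$ has bounded moments of every order. It is at most $C$ except with probability $Ce^{-cm}$.
\item[(b)] Let $Tu=\sum_{i\leq d+2}c_iu(z_i)$ vanish on affine functions, where $|c_i|\leq C$ and the $z_i\in X$ lie in a cube of side $\rho\geq1/m$. Then $\Ex(Tf)^2\leq C\rho^3$.
\item[(c)] On any $N\leq m/C_0$ given points, $\hat K\succeq c\tilde K$ except with probability $Ce^{-cm}$.
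\end{itemize}
\end{lemma}

\begin{proof}
(a) The Lipschitz constant is at most $\prod_{i\leq j}\sqrt{2/m}\,\|W_i\|$. Apply the usual tail bound for the norm of a Gaussian matrix.

(b) We have $\Ex(Tf)^2=\Ex|T\Phi_L|^2$ and $T\Phi_0=0$. Condition on $\Phi_{j-1}$ and let $G_i$ be the preactivation of one neuron of layer $j$ at $z_i$. Put
\[
\Delta=\max_i|G_i-G_1|,\qquad A=\max_i|\Phi_{j-1}(z_i)-\Phi_{j-1}(z_1)|,\qquad B=|\Phi_{j-1}(z_1)|.
\]
If all $G_i$ have the same sign, $\sigma$ acts linearly on them. Otherwise $|G_1|\leq\Delta$ and all $|G_i|\leq2\Delta$. Hence, conditionally,
\[
\Ex|T\Phi_j|^2\leq2|T\Phi_{j-1}|^2+C\,\Ex[\Delta^2;|G_1|\leq\Delta]\leq2|T\Phi_{j-1}|^2+CA^2\min(1,A/B).
\]
The last step is clear if $A>B/2$. Otherwise write $G_i-G_1=b_iG_1+G_i'$ with $|b_i|\leq1/2$ and $(G_i')$ independent of $G_1$, and let $\Delta'=\max|G_i'|$. Then $|G_1|\leq\Delta$ implies $|G_1|\leq\Delta\leq2\Delta'$, so the mean is at most $C\,\Ex\Delta'^3/B\leq CA^3/B$.

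Each layer multiplies $B^2$ by an average of $m$ i.i.d.\ non-negative variables with mean one. Thus $B\geq c$ except with probability $Ce^{-cm}$. By (a), the last term has mean at most $C\rho^3+C\rho^2e^{-cm}\leq C\rho^3$. Induction over $j$ proves (b).

(c) Except with probability $e^{-cm}$, the $m'$ longest rows have length at least one, and then the Gram matrix of $\Phi_1$ is $\succeq\tilde K/2$. For the further layers we use the small-ball method \cite{km}. Condition on $\Phi_{j-1}$. For $u\in\R^N$ let
\[
b=\sum_iu_i\Phi_{j-1}(x_i),\qquad G_u(v)=\sum_iu_i\sigma(\langle v,\Phi_{j-1}(x_i)\rangle).
\]
The odd part of $\sigma$ is linear, so $|G_u(v)-G_u(-v)|\geq|\langle v,b\rangle|$. For standard Gaussian $v$ this gives $\Pr\{|G_u(v)|\geq|b|/2\}>1/7$. The sets $\{\xi\in\R^N:|\langle u,\xi\rangle|\geq\tau\}$ have VC-dimension $O(N)$. So if $C_0$ is large, then except with probability $Ce^{-cm}$, for every $u$ at least $m/10$ rows $v$ of $W_j$ satisfy $|G_u(v)|\geq|b|/2$. The Gram matrix of $\Phi_j$ then dominates $1/40$ times that of $\Phi_{j-1}$.
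\end{proof}

\begin{lemma}\label{lem:limit}
There is a kernel $K_L$ on $X$ with $\Pr\{|\hat K(x,x')-K_L(x,x')|>u\}\leq Ce^{-cmu^2}$ for $u\leq1$. Its second derivatives are Lipschitz, and its derivatives of order $j\geq3$ are bounded by $C_j|x-x'|^{3-j}$.
\end{lemma}

\begin{proof}
In the mean, a layer preserves squared lengths and maps the cosine of an angle $\theta$ to
\[
\kappa(\cos\theta)=\cos\theta+\frac{(1-\alpha)^2}{\pi(1+\alpha^2)}(\sin\theta-\theta\cos\theta).
\]
Let $K_L=|\tilde x||\tilde x'|\,\kappa^{\circ L}(\cos\theta)$, where $\theta$ is the angle between $\tilde x$ and $\tilde x'$. Since $\kappa$ is Lipschitz, Bernstein's inequality applied layer by layer gives the first claim, as in \cite{dfs}.

The function $1-\kappa(\cos\theta)$ is analytic in $\theta$ and equals $\theta^2/2+O(\theta^3)$. So $\theta\mapsto\arccos\kappa(\cos\theta)$ is a smooth map of $[0,\pi)$ into itself, of the form $\theta+O(\theta^2)$. It follows that $K_L=\langle\tilde x,\tilde x'\rangle+|\tilde x||\tilde x'|\,\theta^3G(\theta)$ with $G$ smooth on $[0,\pi)$. On $X\times X$ the angle stays away from $\pi$, and $\theta^2$ is smooth and $\asymp|x-x'|^2$. Hence the derivatives of $\theta$ of order $j$ are $O(|x-x'|^{1-j})$, which gives the remaining claims.
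\end{proof}

\subsection*{A lower bound on the volume of solutions}

For a smooth problem, with $\eta$, $k$ and $\gamma$ as in Theorem \ref{thm:flip}, put
\[
F=n\gamma,\qquad\ell=(n\sqrt k)^{-2/(3d)},\qquad r=k^{-1/d},\qquad\lambda=\sqrt{F/k}.
\]
Then $F=\ell^{-(d-1)}$, $\lambda\gamma=\ell^{3/2}$ and $\gamma\leq n^{-1/d}\leq\ell\leq r\leq1$. The assumption on $\eta$ gives $k^{d+14}\leq n^{d-4}$, and therefore
\begin{equation}\label{eq:scales}
\lambda^{-2}r^{-4}\leq\gamma\leq r^7,\qquad kn\ell^d=k(n/k)^{1/3}\leq F,\qquad k\log n\leq CF.
\end{equation}
By the implicit function theorem and compactness, there is a bounded neighborhood $X'$ of $X$ such that
\begin{equation}\label{eq:band}
\operatorname{vol}\big(\{|t|\leq u\}\cap B(x,\rho)\cap X'\big)\leq Cu\rho^{d-1}\qquad\hbox{for all }x,u,\rho.
\end{equation}

\begin{lemma}\label{lem:volume}
For large $n$ there is a variable $V(\cS)\geq0$ with $\av{V}\leq CF$ such that $\omega(\cS)\geq e^{-V(\cS)}$, except with probability
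\begin{itemize}
\item[(i)] $o(1)$, uniformly in $m$, if $\eta=0$ and $m\geq C_0n$;
\item[(ii)] at most $1/n$, if $m\geq n^3$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a steep function that vanishes at the flipped points.} Fix a smooth $\vartheta$ on $\R^d$ with $\vartheta(0)=0$, $c\min(1,|z|^2)\leq\vartheta(z)\leq1$, and $\vartheta=1$ outside the unit ball. Define
\[
\Theta=\frac{t}{1+t^2/r^2},\qquad\chi(x)=\prod_{i\ \rm flipped}\vartheta\Big(\frac{x-x_i}r\Big),\qquad u_0=\lambda\Theta\chi .
\]
The factor $\chi$ plays the role of an error-locator polynomial in coding theory. We have $y_iu_0(x_i)\geq0$ for all $i$.

The derivatives of $\Theta$ of order $j\geq0$ are at most $C_jr^{1-j}\min(1,r/|t|)$ on $X'$. Those of $\chi$ are at most $C_jr^{-j}(1+N_x)^j$, where $N_x$ counts the flipped points within distance $r$ of $x$. This count has bounded moments, since $n\eta r^d\leq1$. Multiply $u_0$ by a fixed cutoff supported in $X'$ and equal to one on $X$. By \eqref{eq:band}, the mean squared $H^j$ norm is at most $C_j\lambda^2r^{3-2j}$ for integers $j$. By the interpolation inequality this also holds for $j=s$. Thus
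\begin{equation}\label{eq:norm}
\av{\|u_0\|_K^2}\leq C\lambda^2r^{-d}=CF.
\end{equation}
Since $28/5<d$, the function $\vartheta^{-14/5}-1$ is integrable. For fixed $x$ we obtain
\begin{equation}\label{eq:chi}
\av{\chi(x)^{-14/5}}\leq(1+C\eta r^d)^n\leq C.
\end{equation}
This remains true if we condition on one or two samples being unflipped and on their positions.

\emph{Step 2: margins.} Let $\mu_i=\max(|u_0(x_i)|,\ell^{3/2})$, and call $i$ \emph{weak} if $|u_0(x_i)|<\ell^{3/2}$. Let $q=\min(1,\gamma/|\Theta|)^{7/5}$. From $1/|\Theta|\leq1/|t|+Cr^{-2}$ and $\gamma\leq r^7$ we get $q\leq C\min(1,\gamma/|t|)^{7/5}+C\gamma$. By \eqref{eq:band},
\begin{equation}\label{eq:q}
\int_{B(x,\rho)\cap X}q\leq C\gamma\rho^{d-1}.
\end{equation}
For an unflipped sample,
\[
\mathbf 1\{i\hbox{ weak}\}\leq\frac{\ell^3}{\mu_i^2}\leq\frac{q(x_i)}{\chi(x_i)^{7/5}},
\qquad
\frac{|t(x_i)|^3}{\mu_i^2}\leq\frac{C}{\lambda^2r^4\chi(x_i)^2}.
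\]
By \eqref{eq:scales}, \eqref{eq:chi} and \eqref{eq:q}, both bounds have mean at most $C\gamma$. So the mean number of weak samples is at most $CF$. Moreover, a flipped sample contributes at most $C\log n$ to the sum
\[
V_1=\sum_i\log\Big(1+\frac{\max(\ell,|t(x_i)|)^3}{\mu_i^2}\Big),
\]
and hence $\av{V_1}\leq CF$.

For weak $i$, let $2r_i$ be the minimum of $\ell$ and the distance to the nearest other weak sample. Then
\begin{equation}\label{eq:pairs}
\sum_{i\ \rm weak}\Big(\frac\ell{r_i}\Big)^3\leq8\,\#\{i\hbox{ weak}\}+8\sum_{\substack{i\neq j\ \rm weak\\|x_i-x_j|<\ell}}\Big(\frac\ell{|x_i-x_j|}\Big)^3.
\end{equation}
Two unflipped samples at $x,x'$ are both weak with probability at most $Cq(x)q(x')$, by \eqref{eq:chi} and Cauchy--Schwarz. Sum \eqref{eq:q} over dyadic distances and use $d-1>3$. These pairs then contribute at most $Cn^2\gamma\cdot\gamma\ell^{d-1}=CF$ to the mean. Pairs containing a flipped sample contribute at most $Ckn\ell^d\leq CF$.

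Now let $u_1=2u_0+\ell^{3/2}\sum_{i\ \rm weak}y_i\psi_i$. The bumps have disjoint supports, so $y_iu_1(x_i)\geq\mu_i$ for all $i$. By \eqref{eq:norm} and Lemma \ref{lem:K}(b), the variable $V_0=F+\|u_1\|_K^2$ has mean at most $CF$.

\emph{Step 3: the finite network attains these margins.} We use leverage scores, as in \cite{bachq}. Let $R=\operatorname{diag}(\mu_i^2)/(2V_0)$. Regarding $\sigma_v$ as the vector of its values on the sample, put
\[
\Lambda=\sup_v\,\sigma_v^\top(K+R)^{-1}\sigma_v=\sup_v\,\min_u\Big(\|u\|_K^2+\sum_i\frac{(\sigma_v(x_i)-u(x_i))^2}{R_{ii}}\Big).
\]
We claim that $m\geq C(\Lambda+1)\log n$, with the exceptional probabilities stated in the lemma.

In case (ii), interpolate $\sigma_v$ at all samples by bumps, where $2r_i$ is the minimum of $n^{-1/d}$ and the nearest-neighbor distance. Counting pairs as in \eqref{eq:pairs} gives $\av{\Lambda}\leq Cn^{1+3/d}\leq Cn^{3/2}$. The claim follows from Markov's inequality.

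In case (i), let $\rho=n^{-2/(2d+1)}$ and $B=\{i:|t(x_i)|\leq\rho^{3/2}\}$. For $i\in B$, let $2r_i$ be the minimum of $\rho$ and the distance to the nearest other sample in $B$. Take
\[
u=\sigma_{v,\rho}+\sum_{i\in B}(\sigma_v-\sigma_{v,\rho})(x_i)\,\psi_i.
\]
This function equals $\sigma_v$ on $B$ and is within $C\rho$ of it elsewhere. Since $k=1$ and $\chi=1$, we have $\mu_i^2\geq cF\,t(x_i)^2$. So $\Lambda\leq C(V_0/F)\Lambda_0$ with
\[
\Lambda_0=\rho^{-d}+\rho^2\sum_{i\in B}r_i^{-3}+\rho^2\sum_{i\notin B}t(x_i)^{-2}.
\]
We have $n\rho^{3/2}\rho^{d-1}=1$. By \eqref{eq:band} and the same pair count, each of the three terms has mean at most $Cn\rho^{1/2}=Cn^{2d/(2d+1)}$. Markov's inequality for $V_0$ and $\Lambda_0$ proves the claim.

Fix $\cS$ for which the claim holds. Apply (I4) to the matrices $(K+R)^{-1/2}(\sigma_{v_j}\sigma_{v_j}^\top+R)(K+R)^{-1/2}$, and apply Lemma \ref{lem:width}(c). With probability at least $3/4$ over the hidden weights, $\tilde K\succeq(K-R)/2$ and $\hat K\succeq c\tilde K$.

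Let $b_i=\pi_iy_i/\mu_i$ for a probability vector $\pi$. Then $1\leq\sum_ib_iu_1(x_i)\leq(V_0\,b^\top Kb)^{1/2}$ and $b^\top Rb\leq1/(2V_0)$. Hence $b^\top\hat Kb\geq c/V_0$. So the point $z$ of least norm in the convex hull of the vectors $y_i\Phi_L(x_i)/\mu_i$ has $|z|^2\geq c/V_0$. The vector $a_0=z/|z|^2$ satisfies
\begin{equation}\label{eq:a0}
|a_0|^2\leq CV_0,\qquad y_i\langle a_0,\Phi_L(x_i)\rangle\geq\mu_i\quad\hbox{for all }i.
\end{equation}

\emph{Step 4: keeping the random part below the margins.} Starting from $X$, split a dyadic cube of side $\rho$ whenever $\rho>\ell$ and the cube meets $\{|t|<\rho\}$. All sides exceed $\ell/2$. By \eqref{eq:band}, the resulting tree has at most $C\rho^{-(d-1)}$ cubes of side $\rho$. A leaf containing $x$ has side at most $\max(\ell,|t(x)|)$.

Let $A_Qf$ be the affine interpolant of $f$ at a corner of $Q$ and its $d$ neighboring corners. Let $Q'$ denote the parent of $Q$, with $A_{Q'}f=0$ if $Q=X$. Impose the following conditions.
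\begin{itemize}
\item For each cube $Q$ of side $\rho$, $|f-A_{Q'}f|\leq c\,\ell^{5/2}/\rho$ at its $d+1$ interpolation corners.
\item For each $i$, $|f-A_Qf|(x_i)\leq\mu_i/3$, where $Q$ is a leaf containing $x_i$.
\end{itemize}
Sum $A_Qf-A_{Q'}f$ along a branch. For small $c$, the first condition gives $|A_Qf|\leq\ell^{3/2}/3$ on each leaf $Q$. Together the conditions imply $|f(x_i)|\leq2\mu_i/3$.

For fixed hidden weights, the conditions define a symmetric set $U$ of output weights. By (I1), Jensen's inequality and Lemma \ref{lem:width}(b), the mean of $-\log\Pr\{a\in U\}$ over the hidden weights is at most
\[
C\sum_{\rho>\ell/2\ \rm dyadic}\rho^{-(d-1)}\log\big(1+C(\rho/\ell)^5\big)+CV_1\leq C(F+V_1).
\]
With probability at least $1/2$, the hidden weights satisfy \eqref{eq:a0} and give at most four times this value. Every $a\in a_0+U$ is then a solution. By (I2), $\omega(\cS)\geq\frac12e^{-C(V_0+V_1)}$.
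\end{proof}

\subsection*{An upper bound on the volume of accurate classifiers}

\begin{lemma}\label{lem:small}
Let $\ell_1$ be small and $m\geq\ell_1^{-(d+1)}$. Let $x_1,\dots,x_N\in X$ have mutual distances at least $\ell_1$, where $N\asymp\ell_1^{-(d-1)}$. The weights with $|f(x_i)|\leq c\,\ell_1^{3/2}$ for at least $3N/4$ indices have volume at most $e^{-cN}$.
\end{lemma}

\begin{proof}
The least squared norm of a function with values $b\in\R^N$ at these points is $b^\top K^{-1}b$. By Lemma \ref{lem:K}(b), $K\succeq c\,\ell_1^3I$. Correcting $\sigma_{v,\ell_1}$ by bumps gives $\sigma_v^\top K^{-1}\sigma_v\leq\Lambda:=C\ell_1^{-d}$ for every $v$.

The matrix $M=K^{-1/2}\tilde KK^{-1/2}-I$ therefore has mean squared Frobenius norm at most $\Lambda N/m'$. Its trace norm has mean at most $N\sqrt{\Lambda/m'}\leq N/8$, and it changes by at most $2\Lambda/m'$ if one $v_j$ changes. By McDiarmid's inequality, the trace norm is at most $N/4$ except with probability $\exp(-cN^2m/\Lambda^2)\leq e^{-cN}$. In that case at most $N/2$ eigenvalues of $M$ lie below $-1/2$. With Lemma \ref{lem:width}(c), it follows that $\hat K$ has at least $N/2$ eigenvalues above $c\,\ell_1^3$, except with probability $Ce^{-cN}$.

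By interlacing, each principal submatrix of size at least $3N/4$ then has at least $N/4$ such eigenvalues. Project the corresponding values of $f$ on $\lceil N/4\rceil$ of these eigenvectors. Bounding the Gaussian density shows that the projection has norm at most $\theta\ell_1^{3/2}\sqrt N$ with probability at most $(C\theta)^{N/4}$. Take $\theta$ small and sum over the at most $2^N$ submatrices.
\end{proof}

The next lemma says that almost every accurate network is steep. Let $E_0(w)$ be the probability that $h_w(x)\neq y_0(x)$, so that $E=\eta+(1-2\eta)E_0$.

\begin{lemma}\label{lem:steep}
Let $Z\subseteq[-1,1]^{d-1}$ have measure at least $b>0$. For $z\in Z$, let $I_z\subseteq\{z\}\times[-1,1]$ be a measurably chosen interval of length $\tau$ in which each value of $y_0$ occupies length at least $b\tau$. Let $\ell_1$ be small and $m\geq\ell_1^{-(d+1)}$. Let $U$ be a set of weights with $E_0\leq c\tau$. Then there are $N\asymp\ell_1^{-(d-1)}$ points $z_i\in Z$ on a grid of mesh $\ell_1$, and points $x_i^\pm\in I_{z_i}$, such that
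\[
c\,|U|\leq e^{-cN}+\big|\{w\in U:\Gamma(f)>c\,\ell_1^3\}\big|,
\qquad
\Gamma(f)=\frac1N\sum_i\big(f(x_i^+)-f(x_i^-)\big)^2.
\]
The constants depend on $b$, but not otherwise on $Z$, $I_z$ or $U$.
\end{lemma}

\begin{proof}
Shift the grid uniformly at random, and let $N$ be the number of its points in $Z$. For each of them, draw $x^\pm$ uniformly from the part of $I_z$ where $y_0=\pm1$. Let $N_w$ count the pairs on which $h_w$ disagrees with $y_0$ at one of the points or both.

We have $N\leq C\ell_1^{-(d-1)}$, and the mean $\bar N$ of $N$ is at least $b\,\ell_1^{-(d-1)}$. For $w\in U$, the mean of $N_w$ is at most $C\ell_1^{-(d-1)}E_0(w)/\tau\leq\bar N/16$. Hence $N-8N_w\geq\bar N/4$ with probability at least $c$. By Fubini's theorem, for one choice of grid and pairs this holds on a subset of $U$ of volume at least $c|U|$.

On a correctly classified pair, $|f(x^+)|\leq f(x^+)-f(x^-)$. If $N_w\leq N/8$ and $\Gamma(f)\leq c\,\ell_1^3$, then $|f(x_i^+)|\leq(8c\,\ell_1^3)^{1/2}$ for at least $3N/4$ indices. Lemma \ref{lem:small} applies.
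\end{proof}

\subsection*{Proofs}

{\bf Theorem \ref{thm:doc}:}
\begin{proof}
(a) Since $y_0$ is not constant almost everywhere, it depends on some coordinate, say the last. So there are $b>0$ and a set $Z$ of measure at least $b$ such that, on the line over each $z\in Z$, both labels have proportion at least $b$.

Choose $\tau\asymp\varepsilon$ such that $2/\tau$ is an integer and $\varepsilon\leq c\tau$, as required in Lemma \ref{lem:steep}. The proportion of a label in a sliding interval of length $\tau$ is continuous, and its average over a partition of the line is the overall proportion. Hence some interval has exactly the overall proportion. Let $I_z$ be the leftmost one.

Apply Lemma \ref{lem:steep} with $U=\{E\leq\varepsilon\}$ and $\ell_1=A\varepsilon^{2/(d+2)}$. Except with probability $Ce^{-cm}$, the map $\Phi_L$ is $C$-Lipschitz. Then $\Gamma(f)$ is the squared norm of a Gaussian vector whose covariance has trace at most $C\tau^2$. By (I3), $\Gamma(f)\leq C\tau^2N$ except with probability $e^{-N}$. For a large constant $A$, this bound is below $c\,\ell_1^3$. Thus $g_\varepsilon\leq Ce^{-cN}$ with $N\asymp\varepsilon^{-p}$.

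(b) Let $n=\lceil(A/\varepsilon)^{3d/(d+2)}\rceil$. For small $\varepsilon$ we have $m\geq C_0n$, $n\varepsilon\geq AF$ and $F\asymp(A/\varepsilon)^p$. Lemma \ref{lem:volume}(i) and Markov's inequality give
\[
\tfrac12e^{-CF}\leq\av{\omega(\cS)}\leq g_\varepsilon+e^{-AF}.
\]
Take $A=C+2$.
\end{proof}

\noindent{\bf Theorems \ref{thm:clean} and \ref{thm:flip}:}
\begin{proof}
\emph{Bad solutions.} Let $M(\cS)=\int_{\cW(\cS)}e^{nE(w)}\,dw$, where $dw$ is the Gaussian measure. Since $(1-E)^ne^{nE}\leq1$, we have $\av{M}\leq1$. By Lemma \ref{lem:volume} and Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:good}
M(\cS)\leq C,\qquad\omega(\cS)\geq e^{-C_1F}.
\end{equation}
As $\omega_\varepsilon(\cS)\leq e^{-n\varepsilon}M(\cS)$, the first inequality in \eqref{eq:main} follows.

\emph{Very good solutions.} For large $n$ we have $E\geq E_0/2$. By \eqref{eq:good}, it suffices to find $c_1>0$ such that, with probability at least $1-\delta/2$,
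\begin{equation}\label{eq:goal}
|U|\leq e^{-(C_1+1)F},\qquad U=\{w\in\cW(\cS):E_0(w)\leq c_1\gamma\}.
\end{equation}
If $k$ is at most a constant $k_0$, then $\gamma^{-p}\asymp F$ and $\gamma^{-2}\leq n^{8/9}$. So \eqref{eq:goal} follows from Theorem \ref{thm:doc}(a) for small $c_1$. This proves Theorem \ref{thm:clean}. For Theorem \ref{thm:flip}, we may now assume that $k>k_0$, with $k_0$ as large as needed.

\emph{Step 1: cubes with many sign changes.} Near some interior point of $X$, the class boundary is, after relabelling coordinates, a smooth graph $\{(z,G(z))\}$ over a cube $Q_0\subset\R^{d-1}$. Let $\rho=A_0r$, where the constant $A_0$ is chosen below and $k_0$ is then chosen to make $\rho$ small. Over a grid of mesh $2\rho$ in $Q_0$, place cubes $Q$ of side $\rho$ centered on the graph. There are $\asymp\rho^{-(d-1)}$ of them.

Polynomials $P$ of degree less than $d$ satisfy $\rho\sup_Q|\nabla P|\leq C\sup_Q|P|$. Divide $Q$ into $J^d$ equal subcubes, with a constant $J$ so large that every such $P$ varies by at most $\frac12\sup_Q|P|$ on each subcube. Call $Q$ \emph{mixed} if every subcube contains training samples of both labels.

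Each label has conditional probability at least $\eta$ everywhere, and $n\eta r^d=1$. So $Q$ fails to be mixed with probability at most $2J^d\exp(-c(A_0/J)^d)$. For large $A_0$, at least half of the cubes are mixed, with probability at least $1-\delta/2$. Fix such an $\cS$. In each subcube of a mixed cube, mark one sample of each label.

Let $P_Qu$ be the polynomial of degree less than $d$ that interpolates $u$ on a scaled copy of a fixed unisolvent set of nodes. Let $Q$ be mixed, let $w$ be a solution, and let $e_Q$ be the maximum of $|f-P_Qf|$ over the marked samples in $Q$. In each subcube, $P_Qf\geq-e_Q$ at one point and $P_Qf\leq e_Q$ at another, so $|P_Qf|\leq e_Q$ somewhere. Therefore
\begin{equation}\label{eq:flat}
\sup_Q|P_Qf|\leq2e_Q,\qquad\sup_Q|\nabla P_Qf|\leq Ce_Q/\rho.
\end{equation}

\emph{Step 2: reduction to remainders.} Let $\ell_1=\ell/A$ and $\tau=c_2A^{-(d+2)/2}\gamma$, with $A$ large and $c_2$ small. Then
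\begin{equation}\label{eq:tau}
\tau^2\ell_1^{-(d-1)}/k=c_2^2\,\ell_1^3.
\end{equation}
Constants without a subscript will not depend on $A$ or $c_2$. Let $I_z$ be the interval of length $\tau$ centered at $(z,G(z))$. Let $Z$ consist of the $z$ for which $I_z$ lies in a mixed cube. Since $G$ is Lipschitz and $\tau\leq\rho/4$, the measure of $Z$ is at least $c$. Choose $c_1$ so small that Lemma \ref{lem:steep} applies to $U$, and take the $N\asymp A^{d-1}F$ pairs it provides. Each cube contains at most $CN_\rho$ of them, where $N_\rho=(\rho/\ell_1)^{d-1}$.

For each marked sample $x$ and each pair $x^\pm$ in a mixed cube $Q$, define respectively
\[
Tu=\frac{(u-P_Qu)(x)}{\rho^{3/2}},\qquad
Tu=\frac{(u-P_Qu)(x^+)-(u-P_Qu)(x^-)}{\tau\rho^{1/2}}.
\]
Let $Y$ be the vector of all values $Tf$, with those of the second kind weighted by $N_\rho^{-1/2}$. Split $f=P_Qf+(f-P_Qf)$ and use \eqref{eq:flat}. For every solution we obtain
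\begin{equation}\label{eq:Gamma}
\Gamma(f)\leq C\tau^2\rho\,\frac{N_\rho}N\,|Y|^2\leq C\tau^2|Y|^2/k.
\end{equation}

\emph{Step 3: the remainders are nearly independent.} Each $T$ vanishes on polynomials of degree less than $d$. Writing differences of values as line integrals gives $Tu=\rho^{-1/2}\int_Q\langle\nabla u,d\nu\rangle$ for a vector measure $\nu$ of total variation at most $C$. Its total mass is zero, because $T$ vanishes on linear functions.

First compute covariances with the kernel $K_L$ of Lemma \ref{lem:limit}. Its mixed second derivatives are Lipschitz, so each $T$ has variance at most $C$. By Taylor's theorem, $|Tu|\leq C\rho^{d-3/2}\sup_Q|\nabla^du|$. Functionals from different cubes $Q,Q'$ thus have covariance at most
\[
C\big(\rho/\operatorname{dist}(Q,Q')\big)^{2d-3}
\]
in absolute value. The sum of these bounds over $Q'$ is at most $C$, since $2d-3>d-1$. The squared weights within one cube also sum to at most $C$. By the Schur test for block matrices, the covariance of $Y$ has norm at most $C$. Its trace is at most $C\rho^{-(d-1)}\leq CN$.

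Now return to $\hat K$. The vector $Y$ involves at most $CN=o(n)$ points. Since $m\geq n^4$, Lemma \ref{lem:limit} gives $|\hat K-K_L|\leq n^{-3/2}$ on all of them, except with probability $Cn^2e^{-cn}\leq e^{-N}$. The absolute coefficients of each $T$ sum to at most $C\tau^{-1}\rho^{-1/2}$. So the norm and the trace change by at most
\[
Cn^{-3/2}\tau^{-2}\rho^{-d}\leq C_{A,c_2}\,n^{-3/2}\,k/\gamma^2\leq C_{A,c_2}\,n^{-3/2+(d+2)/d}=o(1).
\]
By (I3), $|Y|^2\leq CN$ outside a set of weights of volume $2e^{-N}$.

By \eqref{eq:tau} and \eqref{eq:Gamma}, all solutions outside this set have $\Gamma(f)\leq Cc_2^2\ell_1^3$. For small $c_2$, this is below the threshold in Lemma \ref{lem:steep}. Hence $|U|\leq C\exp(-cA^{d-1}F)$, and a large constant $A$ gives \eqref{eq:goal}.
\end{proof}

\noindent{\bf Corollary \ref{cor:mean}:}
\begin{proof}
Theorem \ref{thm:flip} with $\delta=1/2$ gives $E_n\geq c\gamma$. Outside the exceptional event of Lemma \ref{lem:volume}(ii), Jensen's inequality gives $nE_{\cS}\leq\log(M/\omega)\leq M+V$. Hence $E_n\leq(2+CF)/n\leq C\gamma$.

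Let $\gamma_0=n^{-(d+2)/(3d)}$, so that $\gamma_0^{-p}=n\gamma_0$. By Theorem \ref{thm:doc}(b), the weights with $E\leq\eta+\gamma_0$ have volume at least $e^{-Cn\gamma_0}$. So the denominator in \eqref{eq:doc} is at least $e^{-Cn(\eta+\gamma_0)}$. Errors above $(C+1)(\eta+\gamma_0)$ therefore have relative weight at most $e^{-n\gamma_0}$, which gives the upper bound on $E_n^{\rm DOC}$.

For the lower bound, note that always $E\geq\eta$, so we may assume $\eta\leq\gamma_0$. For small $c$, Theorem \ref{thm:doc}(a) shows that errors below $c\gamma_0$ have relative weight at most $1/2$.

The last claim follows from $\gamma/\gamma_0=k^{(d-1)/(3d)}$ and from $\gamma/\eta\geq F/k\geq(n/k)^{1/3}\to\infty$.
\end{proof}

\noindent{\bf Corollary \ref{cor:free}:}
\begin{proof}
We construct smooth labellings $y^{(j)}$ and sample sizes $n_j$, starting from a halfspace $y^{(0)}$ and $n_0=1$. Given $y^{(j-1)}$, choose $n=n_j$ large, and put $m=n^4$ and $\eta=\eta_j=n^{-1/3}/\log n$. We require $\eta_j\leq2^{-j}n_{j-1}^{-2}$. Since $d\geq40$, Theorem \ref{thm:flip} applies to $y^{(j-1)}$ with this $\eta$ and $\delta=0.001$. With probability at least $0.999$, the training set has the following property:

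\smallskip
$(*)$\quad All but a fraction $e^{-n\gamma}$ of the solutions disagree with $y^{(j-1)}$ on a set of probability at least $c\gamma-\eta$.
\smallskip

Cover $X$ by a fine grid. Inside each cell that does not meet the class boundary, choose a smooth convex body that fills almost all of the cell. Flip the labels in each body independently with probability $\eta$. Every outcome is a smooth labelling, as one sees by multiplying $t$ by defining functions of the flipped bodies.

Choose the grid and the bodies such that, with probability at least $0.999$, the $n$ inputs fall into $n$ different bodies. In that case their labels are flipped independently. So $(*)$ fails with overall probability at most $0.002$. By Markov's inequality, there is an outcome $y^{(j)}$ for which the flipped set has probability at most $2\eta$, and for which $(*)$ fails with probability at most $0.01$ when the labels are given by $y^{(j)}$ without noise.

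By the Borel--Cantelli lemma, the $y^{(j)}$ converge almost everywhere to a labelling $y$. It differs from $y^{(j)}$ on a set of probability at most $2n^{-2}$, and from $y^{(j-1)}$ on a set of probability at most $3\eta$. With labels given by $y$, property $(*)$ thus holds with probability at least $0.9$. The solutions in $(*)$ have true error at least
\[
c\gamma-4\eta=c\,n^{-1/d}\eta^{(d-1)/(3d)}-4\eta\geq n^{-1/9-1/d}=\varepsilon,
\]
and $n\gamma\geq\sqrt n$. Here $n_j$ is taken large compared with the constants, which depend on $y^{(j-1)}$ but not on later choices.

By Theorem \ref{thm:doc}(b) for $y^{(j-1)}$, the weights with error at most $\gamma_0+3\eta$ on $y$ have volume at least $e^{-Cn\gamma_0}$. As in the previous proof, $E_n^{\rm DOC}\leq C(\gamma_0+\eta)\leq n^{-1/3}$. By Markov's inequality, the right side of \eqref{eq:corr} is at most $E_n^{\rm DOC}/\varepsilon=o(1)$. The left side is at least $0.9-o(1)$. Hence the covariance of $\phi_\varepsilon(\cS)$ and $\omega(\cS)$ is negative.
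\end{proof}

\end{document}
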